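# Reparameterized Complex-valued Neurons Converge Linearly without a Small Angle Condition: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wu, Zhang, Jiang, and Zhou (2026) states that gradient descent on a reparameterized complex-valued neuron learns a real-valued neuron at a linear rate with constant probability. Its proof confines the iterates to one piece of a piecewise loss by comparing the speeds of the angle and the phase. We show that this confinement is unnecessary. One integral formula for the loss, one gradient lemma, and one induction give linear convergence for every step size $\eta\in(0,4)$, with a larger success probability. The published bound follows for all $\eta\le\eta^*$, where $\eta^*\in(3.998,4)$ is explicit. We prove that it is false in general above $\eta^*$, where the published argument depends on a lost factor of two. We also give short proofs of two companion results on complex-valued targets, one of them under a step size cap implicit in its original proof.

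**Keywords:** Complex-valued Neurons, Gradient Descent, Linear Convergence, Reparameterization

## 1. Introduction

Complex-valued neural networks are widely applied to signals that carry phase information (Lee et al., 2022). Single neurons already show what a trainable phase gains and what it costs. Wu et al. (2023) proved that a complex-valued neuron learns targets beyond the reach of bias-free two-layer real-valued networks, but learns a ReLU neuron only at rate $\Theta(t^{-3})$. The main new result of the journal version (Wu et al., 2026, Theorem 7) removes this cost by reparameterizing the phase.

The loss in that theorem changes its closed form when the angle between the learned and target weights exceeds the phase error. The published proof keeps the angle below the phase error at every iteration, and its authors identify this *small angle condition* as the principal difficulty. This suggests a question.

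*Does linear convergence depend on which piece of the loss the iterates visit?*

It does not, and ignoring the pieces shortens the proof. Table 1 compares the two arguments.

**Table 1:** Two proofs of linear convergence.

| | Wu et al. (2026) | This paper |
|---|---|---|
| Loss | piecewise closed form | one integral |
| Region | couples the angle to the phase | disk × interval |
| Iterate estimates | weight, angle, phase from above and below | weight and phase from above |
| Supporting lemmas | eight (their 9–11, 13, 15, 34–36) | two (Lemmas 5 and 6) |

- **Linear convergence needs no small angle condition.** Theorem 1 proves it under the original hypotheses. Appendices A and B contain the whole proof and use only calculus and linear algebra.

- **The published rate has an exact step size threshold.** Theorem 1 implies the published bound up to a threshold $\eta^*>3.998$, and Theorem 2 shows that this threshold cannot be raised.

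- **The results on learning more also have short proofs.** Theorems 3 and 4 treat complex-valued targets. They are not used for the main theorem.

Sections 2 and 3 cover earlier work and the setting. Section 4 presents the main theorem, Section 5 the companion results, and Section 6 the conclusions.

## 2. Related Works

**Complex-valued Neural Networks.** The zReLU activation is due to Guberman (2016). Approximation by complex-valued networks is studied by Zhang et al. (2022) and Voigtlaender (2023). The closest work is Wu et al. (2023, 2026), and the later paper contains the only previous proof of the main theorem that we know. The model, the reparameterization, and the observation that the loss is cubic in the phase error are theirs. So is the plan of finding an invariant region and measuring its Gaussian mass. We use none of their lemmas. Theorem 4 rests on the fact that bias-free two-layer ReLU networks have a linear odd part (Basri et al., 2019).

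**Neuron Learning.** Linear rates for a single ReLU neuron appear in Soltanolkotabi (2017) and Yehudai and Shamir (2020). Writing a gradient step as a matrix acting on the current error is a standard device; see, for example, Oymak and Soltanolkotabi (2019). Our counterexample uses the principle that gradient descent maps with generic step sizes pull null sets back to null sets (Crăciun and Ghoshdastidar, 2025). We prove the case that we need.

## 3. Preliminaries

**Notations.** As in Wu et al. (2026), the input has one complex coordinate, so $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I_2)$. Let $\tau(y)=\max\{0,y\}$ and $\mathbf e_s=(\cos s,\sin s)$. The target weight is a unit vector, which we rotate to $\mathbf v=\mathbf e_0$. We write
$$\mathbf w=(w_1,w_2)=\|\mathbf w\|\mathbf e_\theta\quad(|\theta|\le\pi),\qquad \mathbf u=\mathbf w-\mathbf v .$$
For a phase $\psi\in[0,\pi/2]$, set
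$$\delta=\frac\pi2-\psi,\qquad \mu=\mu(\psi)=\frac1\pi\int_{-\psi}^{\psi}\cos^2 s\,\mathrm ds=\frac{2\psi+\sin2\psi}{2\pi}\in\Big[\frac\psi\pi,\frac12\Big].$$

**Learning a Single Neuron.** In real coordinates, the complex-valued neuron with symmetric zReLU activation is
$$f_{\mathbf w,\psi}(\mathbf x)=\mathbf w^\top\mathbf x\cdot\mathbb I\big(\angle(\mathbf w,\mathbf x)\le\psi\big).$$
Its loss against the real-valued neuron $\tau(\mathbf v^\top\mathbf x)=f_{\mathbf v,\pi/2}(\mathbf x)$ is
$$L(\mathbf w,\psi)=\tfrac12\,\mathbb E\big[(f_{\mathbf w,\psi}(\mathbf x)-\tau(\mathbf v^\top\mathbf x))^2\big].$$

**Reparameterization.** The phase is $\psi(\phi)=\frac\pi2\big(1-|g(\phi)|^{2/3}\big)$, where $g:\mathbb R\to[-1,1]$ takes every value in $(-1,1)$. We have $g(0)=0$ and $g'(0)=a>0$; Wu et al. write $a_1$ for $a$. A radius $r\in(0,1/(10a))$ is chosen with $a/2\le g'\le2a$ on $[-r,r]$. On this interval $g(\phi)$ has the sign of $\phi$, and
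$$\frac a2|\phi|\le|g(\phi)|\le2a|\phi|\le\frac15 .\tag{1}$$

**Learning Algorithm and Initialization.** The initial values $\mathbf w_0\sim\mathcal N(\mathbf 0,\mathbf I_2)$ and $\phi_0\sim\mathcal N(0,1)$ are independent. Gradient descent with step size $\eta$ on $(\mathbf w,\phi)\mapsto L(\mathbf w,\psi(\phi))$ produces $(\mathbf w_t,\phi_t)$, with loss $L_t$.

## 4. Linear Convergence Needs No Small Angle Condition

Theorem 7 of Wu et al. (2026) asserts that, for $a\le1/12$ and $\eta\in(0,4)$,
$$\Pr\left[L_t\le\frac13\Big(1-\frac{\pi^2a^4}{2}\eta\Big)^{2t}\right]\ge\frac{a^{4/3}r^{10/3}\mathrm e^{-r^2/2}}{100}.\tag{2}$$
Subsection 4.1 states our version, and Subsection 4.2 explains the one correction that Eq. (2) requires.

### 4.1 Learning a Real-valued Neuron

**Theorem 1** *Let $a\le1/12$ and $\eta\in(0,4)$. Put*
$$R=\min\Big\{\frac12,\ r^{2/3}\Big\},\qquad\rho=\max\Big\{1-\frac{a^2\eta}{16},\ \frac\eta2-1\Big\}<1 .$$
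*Then*
$$\Pr\Big[L_t\le\frac{\rho^{2t}}{12}\ \text{ for all }t\ge0\Big]\ \ge\ \frac{R^2}{7}\Pr\big[|\phi_0|\le r\big]\ \ge\ \frac{a^{4/3}r^{10/3}\mathrm e^{-r^2/2}}{10}.$$
*In particular, Eq. (2) holds whenever $\eta\le\eta^*:=4/(1+\pi^2a^4)$.*

The threshold $\eta^*$ always exceeds $3.998$. Except for step sizes close to 4, the gap $1-\rho$ has order $a^2\eta$ in place of $a^4\eta$. The first probability bound does not deteriorate as $a\to0$ with $r$ fixed.

**Challenges.** Two obstacles appear once $|\theta|>\delta$. First, the weight gradient is no longer a multiple of $\mathbf u$. Wu et al. handle this for the unreparameterized neuron with five further lemmas, and only for $\eta<1/(12\pi)$. Second, the phase gradient acquires a term of order $|\phi|^{1/3}\|\mathbf u\|$. A step can then overshoot zero and increase $|\phi|$.

Our proof starts with a reflection that transfers the phase window from the learner to the target. The loss becomes one integral whose limits do not depend on $\mathbf w$. Its weight gradient is $\mathbf H\mathbf u$ for a symmetric matrix $\mathbf H$ with spectrum in $[1/4,1/2]$, which settles the first obstacle. For the second, we allow the overshoot and prove only that $|\phi_t|\le r\rho^t$. Since $\|\mathbf u_t\|\le r^{2/3}\rho^t$, the extra term $|\phi_t|^{1/3}\|\mathbf u_t\|$ is also at most $r\rho^t$, and the overshoot is too small to break the induction. The details are in Appendix B.

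### 4.2 The Step Size Threshold Is Exact

**Theorem 2** *Let $g(\phi)=\sin(a\phi)$ with $0<a\le1/12$, and let $r=1$. For all but countably many $\eta\in(\eta^*,4)$, the left side of Eq. (2) tends to zero as $t\to\infty$.*

The reason is that the curvature in $\mathbf w$ at the optimum is $1/2$, so the weight error eventually shrinks by the factor $\eta/2-1$. Appendix C gives the proof.

The discrepancy comes from a factor of two. In the small angle region, the loss in Eq. (7) of Wu et al. (2026) has weight gradient $\mu\mathbf u$, whereas their Eq. (67) uses $\mu\mathbf u/2$. Their calculation thus concerns step size $\eta/2$ for $\mathbf w$ and $\eta$ for $\phi$. For that iteration, our proof gives Eq. (2) on all of $(0,4)$, as noted in Appendix B.

## 5. Learning More Also Has Short Proofs

We now take the target to be $f_{\mathbf v,\psi_v}$, and write $\mu_v=\mu(\psi_v)$.

### 5.1 Learning a Complex-valued Neuron

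Let $L_{\rm cc}(\mathbf w,\psi)=\frac12\mathbb E[(f_{\mathbf w,\psi}-f_{\mathbf v,\psi_v})^2]$. Where this loss is not differentiable, the update may use any convex combination of limits of nearby gradients.

**Theorem 3** *Let $\psi_v\in[7\pi/20,2\pi/5]$. Let $g$ be strictly increasing and $K$-Lipschitz, with $g'(\phi)>k>0$ whenever $\psi(\phi)\ge7\pi/20-2/25$. Run gradient descent on $L_{\rm cc}(\mathbf w,\psi(\phi))$ with $\eta_0=c_1$ and $\eta_t=\min\{c_1,c_2/t\}$, where*
$$0<c_1\le\min\Big\{\frac1{100},\frac1{3000\pi^2K^2}\Big\},\qquad c_2\ge\max\Big\{20,\frac{10}{k^2}\Big\}.$$
*With probability at least $10^{-6}K^{-1}\mathrm e^{-1/(2k^2)}$, the loss is at most $c_2/(30c_1t)$ at every time $t\ge1$.*

This implies the bounds in Theorem 8 of Wu et al. (2026), but their statement does not contain the cap $c_1\le1/100$. The cap is automatic for $K\ge1/17$, and their Appendix G uses the stronger condition that the step size is below $1/3000$. We make no claim for $c_1>1/100$. The proof, in Appendix D, again uses a single shrinking region, which replaces three stages of convergence.

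### 5.2 Width Does Not Help Real-valued Networks

**Theorem 4** *Let $\psi_v\in(0,\pi/2)$. Every network $N(\mathbf x)=\boldsymbol\alpha^\top\tau(\mathbf W\mathbf x)$ satisfies*
$$\frac12\mathbb E\big[(N-f_{\mathbf v,\psi_v})^2\big]\ge\frac{\mu_v}2\Big(\frac12-\mu_v\Big)\ge\frac{\min\{2\psi_v,\pi-2\psi_v\}^3}{192\pi}.$$

For general $\mathbf v$, the bounds scale by $\|\mathbf v\|^2$. Theorem 4 of Wu et al. (2026) has $24\pi(n+2)^2$ in place of $192\pi$ at width $n\ge1$, and therefore follows. The decay in $n$, which they conjectured to be tight, does not occur. The proof is in Appendix E.

## 6. Conclusions and Prospects

Linear convergence of a reparameterized complex-valued neuron follows from a contraction of the weight and a bound on the overshoot of the phase. No comparison of their speeds is needed. Since the argument does not track the pieces of the loss, it may be a useful starting point for higher dimensions and bias terms, where closed forms are harder to obtain.

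## Appendix A. A Useful Lemma

If $F(c\mathbf x)=c^2F(\mathbf x)$ for all $c>0$, polar coordinates give $\mathbb E[F(\mathbf x)]=\frac1\pi\int_0^{2\pi}F(\mathbf e_s)\,\mathrm ds$. In particular,
$$\mathbb E\big[f_{\mathbf w,\psi}^2\big]=\mu\|\mathbf w\|^2,\qquad\mathbb E\big[f_{\mathbf w,\psi}(\mathbf x)\,\mathbf x\big]=\mu\mathbf w.\tag{3}$$

**Lemma 5** *For all $\mathbf w\in\mathbb R^2$ and $\psi\in[0,\pi/2]$,*
$$L(\mathbf w,\psi)=\frac14-\frac\mu2\big(1-\|\mathbf u\|^2\big)-\frac1\pi\int_{-\psi}^{\psi}\tau(-\mathbf w^\top\mathbf e_s)\cos s\,\mathrm ds.\tag{4}$$

**Proof.** The learner is active in the directions $\mathbf e_{\theta-s}$ with $|s|\le\psi$. Hence
$$\mathbb E\big[f_{\mathbf w,\psi}(\mathbf x)\tau(\mathbf v^\top\mathbf x)\big]=\frac1\pi\int_{-\psi}^\psi\|\mathbf w\|\cos s\ \tau(\cos(\theta-s))\,\mathrm ds=\frac1\pi\int_{-\psi}^\psi\tau(\mathbf w^\top\mathbf e_s)\cos s\,\mathrm ds .$$
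By Eq. (3), $L$ is $\frac14+\frac\mu2\|\mathbf w\|^2$ minus this quantity. Substitute $\tau(y)=y+\tau(-y)$. The linear part contributes $\mu w_1$, and $\|\mathbf w\|^2-2w_1=\|\mathbf u\|^2-1$. □

## Appendix B. Proof of Theorem 1

The proof uses the gradient bounds of Lemma 6, given in Subsection B.1.

**Proof of Theorem 1.** Let $D=\{(\mathbf w,\phi):\|\mathbf u\|\le R,\ |\phi|\le r\}$.

**Step 1: the parameters converge from $D$.** Suppose $(\mathbf w_0,\phi_0)\in D$. We prove by induction that
$$\|\mathbf u_t\|\le R\rho^t,\qquad|\phi_t|\le r\rho^t.\tag{5}$$
Assume this at time $t$. Lemma 6(i) gives
$$\|\mathbf u_{t+1}\|=\|(\mathbf I-\eta\mathbf H_t)\mathbf u_t\|\le\max\Big\{1-\frac\eta4,\ \frac\eta2-1\Big\}\|\mathbf u_t\|\le R\rho^{t+1}.\tag{6}$$
Since $R\le r^{2/3}$, we have $|\phi_t|^{1/3}\|\mathbf u_t\|\le r\rho^t$. Lemma 6(ii) then gives $a^2|\phi_t|/16\le G_t\le r\rho^t/8$. As $\eta<4$ and $\rho\ge1/2$,
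$$|\phi_{t+1}|=\big||\phi_t|-\eta G_t\big|\le\max\Big\{\Big(1-\frac{a^2\eta}{16}\Big)|\phi_t|,\ \frac{r\rho^t}2\Big\}\le r\rho^{t+1}.$$

**Step 2: the loss converges.** The integral in Eq. (4) is nonnegative, and
$$\frac14-\frac\mu2=\frac1\pi\int_0^\delta\sin^2s\,\mathrm ds\le\frac{\delta^3}{3\pi}=\frac{\pi^2}{24}g(\phi)^2 .$$
Eqs. (1) and (5) give $|g(\phi_t)|\le2ar\rho^t\le\rho^t/5$. Thus
$$L_t\le\frac{\pi^2}{24}g(\phi_t)^2+\frac14\|\mathbf u_t\|^2\le\Big(\frac{\pi^2}{600}+\frac1{16}\Big)\rho^{2t}\le\frac{\rho^{2t}}{12}.$$

**Step 3: $D$ has constant probability.** The disk $\|\mathbf u\|\le R$ lies in $\|\mathbf w\|\le3/2$, so its Gaussian mass is at least $R^2\mathrm e^{-9/8}/2\ge R^2/7$. This proves the first probability bound. The second follows from $R\ge(ar)^{2/3}$ and
$$\Pr\big[|\phi_0|\le r\big]\ge\frac{\mathrm e^{-r^2/2}}{\sqrt{2\pi}}\int_{-r}^r\Big(1+\frac{r^2-s^2}2\Big)\mathrm ds=\frac{2r\,\mathrm e^{-r^2/2}}{\sqrt{2\pi}}\Big(1+\frac{r^2}3\Big)\ge\frac7{10}r^2\mathrm e^{-r^2/2},$$
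where we used $\mathrm e^y\ge1+y$ and $1+r^2/3\ge r$.

Finally, $a\le1/12$ gives $a^2/16\ge\pi^2a^4/2$, and $\eta\le\eta^*$ is equivalent to $\eta/2-1\le1-\pi^2a^4\eta/2$. For such $\eta$ we have $\rho\le1-\pi^2a^4\eta/2$, and Eq. (2) follows. □

If the weight step is halved, the factor in Eq. (6) becomes $1-\eta/8$. The proof then works with $\rho=1-a^2\eta/16$ for every $\eta\in(0,4)$, as claimed in Subsection 4.2.

### B.1 Optimization Behaviors

**Lemma 6** *Let $a\le1/12$, $\|\mathbf u\|\le1/2$, $|\phi|\le r$, and $\psi=\psi(\phi)$.*

*(i) We have $\nabla_{\mathbf w}L=\mathbf H\mathbf u$ for a symmetric matrix $\mathbf H$ with*
$$\frac14\mathbf I\preceq\Big(\frac12-\frac{\max\{\delta,|\theta|\}}\pi\Big)\mathbf I\preceq\mathbf H\preceq\frac12\mathbf I.$$

*(ii) We have $\partial_\phi L=\operatorname{sgn}(\phi)\,G$ with*
$$\frac{a^2}{16}|\phi|\le G\le\frac1{16}\big(|\phi|+|\phi|^{1/3}\|\mathbf u\|\big).$$

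**Proof.** The hypotheses give $w_1>0$, $|\theta|\le\pi/6$, and $\delta\le\frac\pi2\,5^{-2/3}<\pi/4$.

(i) The set $J=\{s\in[-\psi,\psi]:\mathbf w^\top\mathbf e_s<0\}$ has length $|J|=\tau(|\theta|-\delta)$. The integrand in Eq. (4) is Lipschitz in $\mathbf w$, and differentiable at $\mathbf w$ for almost every $s$. Hence
$$\nabla_{\mathbf w}L=\mu\mathbf u+\frac1\pi\int_J\mathbf e_s\cos s\,\mathrm ds.$$
On $J$ we have $0\le\cos s=\mathbf v^\top\mathbf e_s<-\mathbf u^\top\mathbf e_s$, so $\cos s=-\kappa_s\,\mathbf e_s^\top\mathbf u$ with $\kappa_s\in[0,1]$. Therefore $\nabla_{\mathbf w}L=\mathbf H\mathbf u$ with
$$\mathbf H=\mu\mathbf I-\frac1\pi\int_J\kappa_s\,\mathbf e_s\mathbf e_s^\top\,\mathrm ds.$$
The eigenvalues of $\mathbf H$ lie in $[\mu-|J|/\pi,\ \mu]$. The claim follows from $\frac12-\frac\delta\pi\le\mu\le\frac12$ and $\delta+|J|=\max\{\delta,|\theta|\}$.

(ii) Let $b=\tau(-\mathbf w^\top\mathbf e_\psi)+\tau(-\mathbf w^\top\mathbf e_{-\psi})$. Since $w_1\cos\psi\ge0$, we have $0\le b\le|w_2|\le\|\mathbf u\|$. For $\phi\ne0$, differentiate Eq. (4), using $\cos\psi=\sin\delta$ and $\psi'=-\frac\pi3\operatorname{sgn}(\phi)|g|^{-1/3}g'$. This gives
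$$G=\frac{g'\sin\delta}{3|g|^{1/3}}\Big[\big(1-\|\mathbf u\|^2\big)\sin\delta+b\Big].$$
Now $|g|^{2/3}=2\delta/\pi\le\sin\delta\le\delta=\frac\pi2|g|^{2/3}$, so
$$\frac14g'|g|\le G\le g'\Big(\frac{\pi^2}{12}|g|+\frac\pi6|g|^{1/3}\|\mathbf u\|\Big).$$
The lower bound follows from $g'\ge a/2$ and Eq. (1). The upper bound follows from $g'\le1/6$ and $|g|\le|\phi|/6$.

These bounds show that $\partial_\phi L\to0$ as $\phi\to0$. Since $L$ is continuous, the mean value theorem gives $\partial_\phi L=0$ at $\phi=0$, where we take $G=0$. □

## Appendix C. Proof of Theorem 2

**Step 1: almost surely, $\mathbf u_t\ne\mathbf 0$ for all $t$.** Let $U\subset\mathbb R^3$ be the open set where $w_2$, $g(\phi)$, and $\mathbf w^\top\mathbf e_{\pm\psi(\phi)}$ are all nonzero. Its complement is null. The loss is real analytic on $U$, because the sign changes of $\mathbf w^\top\mathbf e_s$ in Eq. (4) depend analytically on $\mathbf w$ and avoid the endpoints.

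Choose one point in each of the countably many components of $U$. At each chosen point, $\det(\mathbf I-\eta\nabla^2_{\mathbf w,\phi}L)$ vanishes for at most three values of $\eta$. Discard these values. For any other $\eta$, the determinant is analytic and not identically zero on each component, so its zero set is null.

The update map is then a local diffeomorphism outside a null set, and preimages of null sets are null. Almost surely all iterates lie in $U$, where $\mathbf u\neq\mathbf 0$.

**Step 2: a small loss forces a small parameter error.** Apply Bessel's inequality for the orthonormal functions $x_1,x_2$, and the triangle inequality, to $f_{\mathbf w,\psi}-f_{\mathbf v,\pi/2}$. By Eq. (3),
$$\|\mu\mathbf w-\mathbf v/2\|\le\sqrt{2L},\qquad\big|\sqrt\mu\,\|\mathbf w\|-1/\sqrt2\big|\le\sqrt{2L}.$$
As $L\to0$, both $\mu\|\mathbf w\|$ and $\mu\|\mathbf w\|^2$ are $\frac12+O(\sqrt L)$. It follows that $\|\mathbf w\|=1+O(\sqrt L)$, $\mu=\frac12+O(\sqrt L)$, and $\|\mathbf u\|=O(\sqrt L)$.

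**Step 3: the rate in Eq. (2) is not attained.** Put $q=1-\pi^2a^4\eta/2$, so that $0<q<\eta/2-1$. Consider a trajectory with $\mathbf u_t\ne\mathbf 0$ for all $t$, and suppose that $L_t\le q^{2t}$ infinitely often. Along these times, Step 2 gives $\|\mathbf u_t\|=O(q^t)$ and $\sin(a\phi_t)\to0$.

The loss has period $\pi/a$ in $\phi$, so after a translation some iterate lies in $D$. Eq. (5) then gives $(\mathbf u_t,\phi_t)\to(\mathbf 0,0)$, and Lemma 6(i) gives $\mathbf H_t\to\mathbf I/2$. Hence
$$\|\mathbf u_{t+1}\|/\|\mathbf u_t\|\to\eta/2-1>q,$$
which contradicts $\|\mathbf u_t\|=O(q^t)$ along a subsequence. So almost surely $L_t\le q^{2t}$ holds only finitely often, and its probability tends to zero. □

## Appendix D. Proof of Theorem 3

Put $\Delta=\psi-\psi_v$ and $\mathbf z=(w_1-1,\ w_2,\ \Delta/2)$.

**Step 1: descent points inward near the faces of a box.** Suppose $\|\mathbf z\|_\infty\le\epsilon\le1/30$. Then $\cos^2$ lies in $[0.05,0.27]$ between $\psi$ and $\psi_v$, and
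$$\mu\ge0.46,\quad|\mu-\mu_v|\le0.35\epsilon,\quad|\theta|\le1.04\epsilon,\quad\|\mathbf w\|^2,\ 1-\|\mathbf u\|^2\in[0.9,1.1].$$
We have $L_{\rm cc}=\frac\mu2\|\mathbf w\|^2+\frac{\mu_v}2-C$, where $C$ is the integral of $\frac1\pi\mathbf w^\top\mathbf e_s\cos s$ over $[\theta-\psi,\theta+\psi]\cap[-\psi_v,\psi_v]$. If $|\theta|\le|\Delta|$, the intervals are nested and $C=\min\{\mu,\mu_v\}w_1$. Otherwise, integration gives
$$C=\frac{\mu+\mu_v}2w_1-\frac{|\theta|w_1+(\cos^2\psi+\cos^2\psi_v-1)|w_2|}{2\pi}.$$

In the first case,
$$\partial_{w_1}L_{\rm cc}=\mu z_1+\tau(\mu-\mu_v),\qquad\partial_{w_2}L_{\rm cc}=\mu z_2,\qquad\partial_\psi L_{\rm cc}=\frac{\cos^2\psi}\pi\cdot\begin{cases}\|\mathbf w\|^2,&\Delta>0,\\ \|\mathbf u\|^2-1,&\Delta<0.\end{cases}$$
In the second case,
$$\begin{aligned}
\partial_{w_1}L_{\rm cc}&=\mu z_1+\frac{\mu-\mu_v}2+\frac{2|\theta|-\sin2|\theta|}{4\pi},\\
\partial_{w_2}L_{\rm cc}&=\mu z_2+\frac{\operatorname{sgn}(z_2)}{2\pi}\big(\cos^2\psi+\cos^2\psi_v-\sin^2\theta\big),\\
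\partial_\psi L_{\rm cc}&=\frac{\cos^2\psi}\pi\big(\|\mathbf w\|^2-w_1\big)-\frac{\sin2\psi}{2\pi}|w_2|.
\end{aligned}$$
These formulas give three facts.

- (a) Every partial derivative has absolute value at most $1/6$.
- (b) If $i\in\{1,2\}$ and $|z_i|\ge0.9\epsilon$, then $\operatorname{sgn}(z_i)\partial_{w_i}L_{\rm cc}\ge\mu|z_i|-0.35\epsilon\ge\epsilon/20$.
- (c) If $|z_3|\ge0.9\epsilon$, then $|\Delta|>|\theta|$, and so $\operatorname{sgn}(z_3)\partial_\psi L_{\rm cc}\ge1/100$.

They hold on the closure of each smooth piece, and hence for the permitted convex combinations.

**Step 2: the box shrinks with the step size.** Let $\Phi$ be the interval $\{\phi>0:|\psi(\phi)-\psi_v|\le2/25\}$. On $\Phi$ we have $g^{2/3}=1-2\psi/\pi\in[1/9,1]$, so $k\le-\psi'\le\pi K$.

Set $\epsilon_t=\eta_t/(30c_1)$. We claim that the conditions $\phi_t\in\Phi$ and $\|\mathbf z_t\|_\infty\le\epsilon_t$ pass from $t$ to $t+1$.

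By (a), $|\phi_{t+1}-\phi_t|\le c_1\pi K/6<1/(75\pi K)$. The distance from $\phi_t$ to the ends of $\Phi$ is at least $(\frac2{25}-\frac1{15})/(\pi K)=1/(75\pi K)$. Thus $\phi_{t+1}\in\Phi$. By the mean value theorem, for some $\xi\in\Phi$,
$$\mathbf z_{t+1}=\mathbf z_t-\eta_t\boldsymbol\Gamma,\qquad\boldsymbol\Gamma=\big(\nabla_{\mathbf w}L_{\rm cc},\ \tfrac12\psi'(\xi)\psi'(\phi_t)\,\partial_\psi L_{\rm cc}\big).$$

Fact (a) and the bounds on $c_1$ give $|\Gamma_i|\le1/(600c_1)$, that is, $\eta_t|\Gamma_i|\le\epsilon_t/20$. Facts (b) and (c) and the bounds on $c_2$ give $\operatorname{sgn}(z_{t,i})\Gamma_i\ge\epsilon_t/c_2$ whenever $|z_{t,i}|\ge0.9\epsilon_t$. Such a coordinate ends with size at most $(1-\eta_t/c_2)\epsilon_t$. Every other coordinate ends with size at most $0.95\epsilon_t$, which is smaller. Finally, $1/\eta_{t+1}\le1/\eta_t+1/c_2$ implies $(1-\eta_t/c_2)\epsilon_t\le\epsilon_{t+1}$. This proves the claim.

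**Step 3: loss and probability.** The loss vanishes at $\mathbf z=\mathbf 0$. By (a), it is at most $4\epsilon_t/6\le c_2/(30c_1t)$ at time $t$.

The initial conditions place $\mathbf w_0$ in a square of side $1/15$, on which its density is at least $1/(2\pi\mathrm e)$. They place $\phi_0$ in an interval of length at least $2/(15\pi K)$. This interval lies in $[0,1/k]$, since $k\phi\le g(\phi)\le1$ on $\Phi$. Their probability is therefore at least
$$\frac1{225\cdot2\pi\mathrm e}\cdot\frac2{15\pi K}\cdot\frac{\mathrm e^{-1/(2k^2)}}{\sqrt{2\pi}}\ge\frac{\mathrm e^{-1/(2k^2)}}{10^6K}.\qquad\square$$

## Appendix E. Proof of Theorem 4

Taking the odd part of a function is an orthogonal projection in Gaussian $L^2$. The odd part of $N$ is linear, because $\tau(y)-\tau(-y)=y$.

Let $h$ be the odd part of $f=f_{\mathbf v,\psi_v}$. Since $f(\mathbf x)f(-\mathbf x)=0$, Eq. (3) gives $\mathbb E[h^2]=\mu_v/2$ and $\mathbb E[h(\mathbf x)\mathbf x]=\mu_v\mathbf v$. The squared distance from $h$ to the linear functions is thus $\mu_v/2-\mu_v^2$. This proves the first inequality.

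For the second, put $p=2\psi_v$ and $y=\pi-p$. Then
$$\mu_v\ge\frac p{2\pi},\qquad\frac12-\mu_v=\frac{y-\sin y}{2\pi}\ge\frac{y^3/6-y^5/120}{2\pi}\ge\frac{y^3}{24\pi}.$$
The claim follows from $py^3\ge\max\{p,y\}\min\{p,y\}^3\ge\frac\pi2\min\{p,y\}^3$. □
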